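# Optimal Polynomial-Time Rates for Joint-Sparse and Reduced-Rank Transfer Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint-sparse transfer learning is usually judged by its error summed over all $K$ responses. We determine the best attainable error on the worst $r$ orthonormal combinations of the responses, for every $r$, both over all estimators and over polynomial-time estimators. The same rates govern the total error when the target has rank $r$. With $n$ observations and $s\ge r$ active predictors out of $p$, computation adds $\min\{s\sqrt{K\log p},\,r\sqrt{nK}\}$ to the statistical complexity $r(K+s)+s\log p$. We attain this rate for correlated designs, with no condition on signal strength. The bipartite planted clique conjecture rules out any polynomial improvement. Subject to that conjecture, this settles the polynomial-time rate of sparse reduced-rank regression up to subpolynomial factors. The characterization extends to transfer from heterogeneous sources at every source–target distance, and the estimator adapts to the sparsity and to that distance.

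## 1 Introduction

In single-cell multi-omics, a panel of surface proteins is regressed on thousands of genes, often in a rare cell type for which few cells are available. Lim and Kolar (2026) model this problem by a target coefficient matrix with $s$ nonzero rows, together with $L$ source matrices within distance $h$ of it in a mixed row norm. With $N$ observations in total, the leading term of their squared Frobenius error is $s(K+\log p)/N$. Sharing predictors divides the cost of selection among the responses, but the cost $sK$ remains.

Two questions require going below $sK$. An investigator may care about one protein, or about a few composite scores chosen after looking at the data. The genes may also act on the panel through a few pathways, so that the target matrix has low rank. A group penalty does not benefit from either fact. If the design is orthogonal and the active rows are large and identical, it shrinks all of them in the same direction, and an error of order $sK/N$ falls on a single combination of responses.

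Three obstacles stand in the way. First, estimators known to exploit sparsity and rank together either solve a nonconvex problem globally or assume a strong signal. Second, the rows that matter can have energy far below the noise energy $K$ in a row, and with correlated predictors they cannot be examined one at a time. Third, the error of an estimate built from the sources can be harmless in each direction and still be large enough in total to hide the target correction.

We address these obstacles with a screening step that combines row norms with the spectrum of the residuals. Our lower bound shows that the signals missed by both statistics are as hard to find as planted bicliques.

### 1.1 Contributions

Theorem 1 is an oracle inequality for sparse reduced-rank regression in polynomial time. It allows an arbitrary mean, assumes only bounded sparse eigenvalues, and adapts to sparsity and rank. Its remainder exceeds that of exhaustive search by one term,

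$$s\sqrt{K\log p}\ \wedge\ r\sqrt{nK}.$$

Theorem 2 gives the corresponding rate under transfer, with a different design in every domain and without knowledge of $s$ or $h$. Theorem 3 identifies the minimax rate when computation is unrestricted. Theorem 4 shows, under the bipartite planted clique conjecture, that the difference between the two is unavoidable up to subpolynomial factors. This applies to both the pooled term and the source–target term.

For example, take one sample of size $n$, a rank-one matrix, and $s=K=\sqrt n$. Up to logarithms, the minimax squared error is $n^{-1/2}$ and the optimal polynomial-time error is $n^{-1/4}$. The group lasso bound does not tend to zero.

The case $r=K$ is the loss studied by Lim and Kolar, and there the two rates coincide. With known noise level and $s\log p$ at most a small multiple of the target sample size, one adaptive estimator matches their lower bound in all three radius regimes. It needs neither their restriction $L\lesssim s$ nor their oracle projection.

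### 1.2 Related work

Group penalties for multitask regression are analyzed by Lounici et al. (2011). Li, Cai and Li (2022) and He et al. (2024) develop transfer with a scalar response. Our sequence of a joint fit and a target correction follows the latter paper and Lim and Kolar (2026). Zhao, Kolar and Lv (2026) study multitask transfer under spectral similarity, which is a different parameter class.

For sparse reduced-rank regression, Bunea, She and Wegkamp (2012) and She (2017) obtain oracle inequalities for global minimizers of nonconvex criteria. The efficient methods of Ma, Ma and Sun (2020) and Yu, Gupta and Kolar (2020) come with near-optimal guarantees when the smallest nonzero singular value is large enough for initialization. Oymak et al. (2015) show, in a compressed sensing model, that combining convex penalties does not combine their benefits. To our knowledge, the best polynomial-time rate without a signal condition was not known.

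With an orthogonal design the problem is a form of sparse principal component analysis. There $s\sqrt{K\log p}$ is the familiar scale of diagonal thresholding (Johnstone and Lu, 2009), and $\sqrt{nK}$ is that of ordinary principal components. Planted clique lower bounds for such problems begin with Berthet and Rigollet (2013). The closest to ours is that of Ma and Wu (2015), who show that the hardness of estimating a small submatrix depends on the Schatten norm used as loss. We use their conversion of graphs to Gaussian matrices. What is new here is attaining these scales with correlated designs, finding their dependence on the rank, and carrying both bounds to transfer. Other borrowed devices are credited where they appear.

### 1.3 Organization and notation

Section 2 gives the model, Section 3 the estimator, and Section 4 the results. Section 5 discusses limitations, and the Appendices contain the proofs.

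**Notation.** For a coefficient matrix $A$, let $A_j$ be its $j$th row, viewed as a vector, and let $\mathcal S(A)$ be its row support. The matrix $A_J$ keeps the rows in $J$ and sets the rest to zero, and $A^{[q]}$ keeps the $q$ rows of largest norm. For a design $\Phi$, the matrix $\Phi_J$ consists of the columns in $J$. We write $\|A\|$ for the operator norm and $\|A\|_{2,1}=\sum_j\|A_j\|_2$. A *frame* is a $K\times r$ matrix with orthonormal columns. Unless stated otherwise, the constants $C$ and those hidden in $\lesssim$ depend only on the design constant $C_X$ of Section 4.1.

## 2 Model and problem setup

We observe

$$Y^\ell=X^\ell B^\ell+E^\ell,\qquad \ell=0,\dots,L,$$

where $X^\ell\in\mathbb R^{n_\ell\times p}$ and $B^\ell\in\mathbb R^{p\times K}$. The target has $n_0=n_T$ observations, each source has $n_S\ge n_T$, and $N=n_T+Ln_S$. We take $p\ge8$ and $1\le L\le p$. With $\Delta^\ell=B^\ell-B^0$, the parameter class is

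$$\Theta(s,h)=\Big\{(B^0,\dots,B^L):\ |\mathcal S(B^0)|\le s,\ \max_{\ell}\|\Delta^\ell\|_{2,1}\le h\Big\}.$$

For $1\le r\le K$, the loss is $\|\widehat B-B^0\|_{(r)}^2$, where

$$\|A\|_{(r)}=\max_{U\text{ a frame}}\|AU\|_F .$$

Thus $\|A\|_{(r)}^2$ is the sum of the $r$ largest squared singular values. The case $r=1$ controls every unit combination of responses simultaneously, and $r=K$ gives the Frobenius norm. We also set $\|A\|_{(k)}=\|A\|_F$ for $k>K$.

This norm satisfies $\|HA\|_{(r)}\le\|H\|\|A\|_{(r)}$ and $\|A\|_{(ar)}\le\sqrt a\|A\|_{(r)}$ for integers $a\ge1$. Let $\mathcal T_r$ denote truncation of the singular value decomposition at rank $r$. If $\operatorname{rank}B\le r$, the Eckart–Young–Mirsky theorem gives

$$\|\mathcal T_r\widehat B-B\|_F\le\sqrt2\,\|\mathcal T_r\widehat B-B\|_{(r)}\le2\sqrt2\,\|\widehat B-B\|_{(r)}.\tag{1}$$

A bound in our loss is therefore also a Frobenius bound for targets of rank at most $r$.

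For $k$ active rows and sample size $n$, define a statistical cost and a computational cost,

$$\mathcal C(k)=(k\wedge r)K+k(r+\log p),\qquad \mathcal G_n(k)=k\sqrt{K\log p}\wedge r\sqrt{nK},$$

and put $\mathcal C_n=\mathcal C+\mathcal G_n$. These functions are nondecreasing and concave, and they vanish at zero. The two rates are

$$R_{\rm stat}=\frac{\sigma^2\mathcal C(s)}N+\max_{1\le q\le s}\Big\{\frac{h^2}q\wedge\frac{\sigma^2\mathcal C(q)}{n_T}\Big\},$$

$$R_{\rm poly}=\frac{\sigma^2\mathcal C_N(s)}N+\max_{1\le q\le s}\Big\{\frac{h^2}q\wedge\frac{\sigma^2\mathcal C_{n_T}(q)}{n_T}\Big\},$$

where $\sigma^2$ is the error variance and $q$ runs over integers.

## 3 Screened transfer learning

We repeatedly use Gaussian sample cloning (see Nemirovski, 2000). Suppose $Z=\mu+E$ has standard Gaussian errors and $\sum_t\tau_t^{-2}\le1$. Add to each entry an independent Gaussian vector with covariance $\operatorname{diag}(\tau_t^2)-\mathbf 1\mathbf 1^\top\succeq0$. This produces independent *copies* $Z_t=\mu+\tau_tE_t$. A fixed number of copies inflates the noise by a constant factor, which we absorb by rescaling.

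Every stage of the estimator solves a *block problem*

$$Z=\Phi\Gamma+G+E.\tag{2}$$

Here $G$ is an approximation error, and $E$ has independent standard Gaussian entries in $n$ known rows and zeros elsewhere. The columns of $\Phi$, at most $2p^2$ in number, are divided into blocks $I_b$ with integer budgets $d_b\ge1$. Put $d=\sum_bd_b$. A set $J$ is *$a$-admissible* if $|J\cap I_b|\le ad_b$ for every $b$, and a matrix is $a$-admissible if its row support is.

The procedure *screen-and-refit* makes three copies of $Z$. It applies the two passes of Section 3.1 to the first two copies, takes the union $J$ of the selected sets, and fits least squares on $\Phi_J$ using the third. For trial values $1\le q\le s$, it yields three kinds of candidates.

**Pooled.** Stack the sources, and use one block with budget $s$.

**Target-only.** Use the target sample, and one block with budget $s$.

**Corrected at level $q$.** Put $n=Ln_S$. The first block problem has response $(Y^1;\dots;Y^L;0)$ and budgets $(2s,q,\dots,q)$. Its design is defined by

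$$\Phi\big(\sqrt n\,W;\sqrt{n_S}D^1;\dots;\sqrt{n_S}D^L\big)=\big(X^1(W+D^1);\dots;X^L(W+D^L);\sqrt n\,\bar D\big),\tag{3}$$

where a bar denotes the average over sources. The last, noiseless block is a soft version of the sum-to-zero constraint used in integrative regression (Cai, Liu and Xia, 2022). Let $\widehat W$ be the fitted common part.

The second block problem regresses $Y^0-X^0\widehat W$ on $X^0$, with one block of budget

$$d=q\ \ \text{if }q<r,\qquad d=q+\lceil sn_T/N\rceil\ \ \text{if }q\ge r.\tag{4}$$

Its errors include the Gaussian refitting error of $\widehat W$, whose covariance is known. We add independent Gaussian noise to make the total covariance a multiple of the identity. The candidate is $\widehat W$ plus the fitted correction.

### 3.1 Computation

Set $\Lambda=3C_X$, $\theta=1-\Lambda^{-2}$ and $\bar\theta=(1+\theta)/2$. Fix an integer $a_1\ge2$ such that $\eta=\sqrt{3/(a_1-1)}$ satisfies $(1+2\eta)\theta\le\bar\theta$.

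**Spectral pass.** Write $\lambda_{1:r}$ for the sum of the $r$ largest eigenvalues. Let $\mathcal B(\rho)$ consist of the matrices $A$ for which there are $\pi$ and $\Xi$ with

$$\begin{pmatrix}\operatorname{diag}\pi&A\\A^\top&\Xi\end{pmatrix}\succeq0,\qquad\sum_{j\in I_b}\pi_j\le d_b\ \text{ for all }b,\qquad\lambda_{1:r}(\Xi)\le\rho^2.$$

For $r=1$ and one block, this is a ball in the factorization norm used by Tropp (2009).

Let $Z'$ be the first copy. Start from $\Gamma_0=0$, and put $\rho_t=2^{-t}(1+2\sqrt\Lambda\|Z'\|_F)$. While $\rho_t\ge1$, do the following.

1. Let $\widetilde\Gamma$ minimize $\|Z'-\Phi A\|_{(r)}$ over $A\in\Gamma_t+\mathcal B(\rho_t)$.
2. Let $w$ minimize $\lambda_{1:r}\big(\sum_jw_j\widetilde\Gamma_j\widetilde\Gamma_j^\top\big)$ subject to $0\le w_j\le1$ and $\sum_{j\in I_b}(1-w_j)\le d_b$ for all $b$.
3. Set $\Gamma_{t+1}=\widetilde\Gamma_{\{j:\,w_j<1/2\}}$.

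Return the support of the iterate, including $\Gamma_0$, that minimizes $\|Z'-\Phi\Gamma_t\|_{(r)}$. The shrinking radii follow multistage methods for sparse recovery (Agarwal, Negahban and Wainwright, 2012). Step 2 adapts the reweighting program of robust mean estimation (Cheng, Diakonikolas and Ge, 2019), with the active rows in the role of outliers.

**Row pass.** Let $t_*$ be the smallest integer with $\bar\theta^{-t_*}\ge2d(1+\|Z'\|_F)$. Split the second copy into $Z_1,\dots,Z_{t_*}$, with $\tau_t^2=\bar\theta^{\,t-t_*}/(1-\bar\theta)$. Starting from $H_0=0$, compute

$$\widetilde H_t=H_{t-1}+\Lambda^{-1}\Phi^\top(I-\Phi H_{t-1}),\qquad g_j=\|(\widetilde H_tZ_t)_j\|_2^2-K\tau_t^2v_j.$$

Here $v_j$ is the squared norm of row $j$ of $\widetilde H_t$ on the $n$ noisy coordinates. Let $J_t$ contain the $a_1d_b$ indices of largest score $g_j$ in each block, or the whole block if it is smaller. Set $H_t=(\widetilde H_t)_{J_t}$, and return $J_{t_*}$.

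This is iterative hard thresholding (Blumensath and Davies, 2009; Jain, Tewari and Kar, 2014), run on the linear map from data to coefficients. Each iterate has a known noise level, which can be subtracted from its row norms. The pass therefore imitates the algorithm on noiseless data, with an error per squared row norm of order $\sqrt{K\log p}+\log p$ rather than $K$.

Both passes use logarithmically many rounds, and steps 1 and 2 are semidefinite programs. We count real arithmetic and Gaussian sampling as unit operations. Inverse-polynomial accuracy in the programs suffices, since the inequalities in which they are used allow an additive constant.

### 3.2 Hyperparameter selection

We use minimum-distance selection (Yatracos, 1985) on a validation copy $Y^{\rm val}$, set aside at the start with error variance $2\sigma^2$. For each pair of candidate fits $\widehat\mu_i,\widehat\mu_{i'}$, the singular value decomposition gives a matrix $Q$ of rank at most $r$ with

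$$\|Q\|_F=1,\qquad\langle Q,\widehat\mu_i-\widehat\mu_{i'}\rangle=\|\widehat\mu_i-\widehat\mu_{i'}\|_{(r)}.$$

The score of candidate $i$ is $T_i=\max_Q|\langle Q,Y^{\rm val}-\widehat\mu_i\rangle|$, where the maximum runs over all pairs.

We form all candidates with $1\le q\le s\le c_0M$, with $c_0$ and $M$ as in Section 4.1. First select the pooled candidate of smallest score on the stacked sources. Then score all candidates on the target. Keep the selected pooled candidate if its target score is at most $2\zeta$, where $\zeta=6\sigma\sqrt{\log p}$. Otherwise take the candidate of smallest target score. Call the result $\widehat B$.

The rank-adaptive estimator $\widehat B^{\rm rr}$ forms these candidates for every $r\le K\wedge p$, applies $\mathcal T_r$ to them, and selects in the same way using the Frobenius norm. With a single sample, it takes the truncated target-only candidate of smallest score.

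## 4 Estimation error bounds and lower bounds

### 4.1 Technical conditions

**Assumption 1 (Sparse eigenvalues).** For known $M\le p$ and $C_X\ge1$, every domain and every $v$ with at most $M$ nonzero entries satisfy

$$C_X^{-1}\|v\|_2^2\le\|X^\ell v\|_2^2/n_\ell\le C_X\|v\|_2^2.$$

**Assumption 2 (Gaussian errors).** The errors are independent $\mathcal N(0,\sigma^2)$ variables, independent of the designs, and $\sigma$ is known.

The sub-Gaussian designs of Lim and Kolar satisfy Assumption 1 with $M=\lfloor cn_T/\log p\rfloor\wedge p$, with probability at least $1-2(L+1)e^{-cn_T}$. This follows from Vershynin (2018, Theorem 4.6.1) and a union bound over supports. Known unequal error variances reduce to Assumption 2 by adding noise.

Fix an integer $a_*\ge\max\{2a_1+3,\,1600(1+\Lambda)^2\}$, and put $c_0=1/(4a_*)$. *With high probability* means with probability at least $1-Cp^{-2}$.

### 4.2 Upper bound for one sample

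**Theorem 1 (Polynomial-time oracle inequality).** *Let $Y=\mu+E$ with $\mu\in\mathbb R^{n\times K}$ arbitrary, and let $X$ and $E$ satisfy Assumptions 1–2. With high probability,*

$$\|X\widehat B^{\rm rr}-\mu\|_F^2\lesssim\min\Big\{\|XB-\mu\|_F^2+\sigma^2\Big[r(K+s)+s\log p+\big(s\sqrt{K\log p}\wedge r\sqrt{nK}\big)\Big]\Big\}.$$

*The minimum is over $1\le s\le c_0M$, $1\le r\le s\wedge K$, and all $B$ with at most $s$ nonzero rows and rank at most $r$.*

The first branch of the computational term does not grow with the rank, and the second does not grow with the sparsity. They come from the row pass and the spectral pass, respectively.

### 4.3 Upper bound under transfer

**Theorem 2 (Adaptive polynomial-time transfer).** *Suppose Assumptions 1–2 hold, and let $1\le s\le c_0M$, $h\ge0$ and $1\le r\le K$. For every member of $\Theta(s,h)$, with high probability,*

$$\|\widehat B-B^0\|_{(r)}^2\lesssim R_{\rm poly}.$$

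*If also $\operatorname{rank}B^0\le r$, then $\|\widehat B^{\rm rr}-B^0\|_F^2\lesssim R_{\rm poly}$ with high probability. Neither estimator uses $s$ or $h$, and $\widehat B^{\rm rr}$ does not use $r$.*

No rank condition is placed on the sources or on their contrasts.

### 4.4 The minimax rate

**Theorem 3 (Unrestricted computation).** *(a) Under the conditions of Theorem 2, there are estimators satisfying both of its conclusions with $R_{\rm stat}$ in place of $R_{\rm poly}$.*

*(b) Suppose the designs have independent standard Gaussian entries and $1\le s\le p^{1-\delta}\wedge p/8$ for some $\delta>0$. For every estimator $\widetilde B$, there is a member of $\Theta(s,h)$ with $\operatorname{rank}B^0\le r$ under which*

$$\mathbb P\big\{\|\widetilde B-B^0\|_{(r)}^2\ge c_\delta R_{\rm stat}\big\}\ge c_1.$$

*Here $c_1>0$ is universal and $c_\delta>0$ depends only on $\delta$.*

### 4.5 A computational lower bound

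We use the bipartite planted clique conjecture (see Brennan and Bresler, 2020). Algorithms are given the problem sizes as advice and work in the model of Section 3.1.

**Hypothesis BPC.** Let $n,K\to\infty$ be polynomially related, and let $k_1=o(\sqrt n)$ and $k_2=o(\sqrt K)$. Consider testing a uniformly random $n\times K$ binary matrix against one in which a uniformly chosen $k_1\times k_2$ submatrix is set to ones. No randomized polynomial-time test has a sum of error probabilities that stays bounded below one by a positive margin.

**Theorem 4 (Optimality in polynomial time).** *Assume Hypothesis BPC and fix $\epsilon>0$. Consider a sequence of problems with standard Gaussian designs in which $N\to\infty$, $N\le p\le N^{O(1)}$, $s\le n_T$ and $R_{\rm poly}\ge N^\epsilon R_{\rm stat}$. No randomized polynomial-time estimator satisfies*

$$\mathbb P\big\{\|\widetilde B-B^0\|_{(r)}^2\le N^{-\epsilon}R_{\rm poly}\big\}\ge\tfrac12$$

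*for all large $N$ and all members of $\Theta(s,h)$ with $\operatorname{rank}B^0\le r$. This holds even when $s,h,r$ and $\sigma$ are known.*

If instead $R_{\rm poly}<N^\epsilon R_{\rm stat}$, Theorem 3(b) already gives a lower bound of order $N^{-\epsilon}R_{\rm poly}$. Both lower bounds apply to the Frobenius loss, which is larger. At $h=0$ they are lower bounds for a single sample of size $N$.

### 4.6 Matching regimes and the computational gap

Take $h=0$ and ignore logarithms. There is no gap if $r\ge\sqrt K$ or $K\ge N$. Table 1 covers the remaining case, with $s\ge r$.

**Table 1.** Squared error in units of $\sigma^2/N$, for $r\le\sqrt K\le\sqrt N$.

| Sparsity | Minimax | Polynomial time | Joint-sparse bound |
|---|---|---|---|
| $s\le r\sqrt K$ | $rK$ | $rK$ | $sK$ |
| $r\sqrt K\le s\le r\sqrt N$ | $r(K+s)$ | $s\sqrt K$ | $sK$ |
| $r\sqrt N\le s\le\sqrt{NK}$ | $r(K+s)$ | $r\sqrt{NK}$ | $sK$ |
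| $s\ge\sqrt{NK}$ | $rs$ | $rs$ | $sK$ |

The ratio of the two optimal rates is largest at $r=1$ and $s=K=\sqrt N$, where it is of order $N^{1/4}$.

A gap persists even when the sources are so large that the pooled term is negligible. Let $r=1$ and $\sigma=1$, and ignore logarithms. The source–target term is then the minimum of $h^2$, the target-only rate, and an intermediate term. The intermediate terms without and with the computational constraint are, respectively,

$$\frac K{n_T}+\frac h{\sqrt{n_T}}\qquad\text{and}\qquad\frac K{n_T}+\frac h{\sqrt{n_T}}+\frac{hK^{1/4}\wedge\sqrt K}{\sqrt{n_T}}.$$

The joint-sparse bound has $h\sqrt{K/n_T}$ in their place.

For $r=K$ we have $\mathcal C_n(k)\asymp\mathcal C(k)\asymp k(K+\log p)$. Both rates then reduce to the lower bound of Lim and Kolar, provided $s\le p^{1-\delta}$.

## 5 Discussion

Error summed over all responses can be minimized efficiently, at every distance between the sources and the target. Error on a few combinations of responses, or on a low-rank target, can be made much smaller than $sK/N$. Under Hypothesis BPC, only part of that gain is available in polynomial time, and row norms together with the residual spectrum recover that part.

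The computational lower bound is conditional and leaves subpolynomial factors undetermined. It also assumes $p\ge N$. The estimator uses a known Gaussian noise level, both for cloning and for centering, and removing this requirement remains open. Its constants have not been optimized, and we have not evaluated it numerically.

## Appendix A. Screening and refitting

### A.1 Assumptions and statement

Consider (2) with nonrandom $G$, and put $\mu=\Phi\Gamma+G$. Assume that $\Gamma$ is $\gamma$-admissible for some $\gamma\le1$, and that

$$\Lambda^{-1}I\preceq\Phi_J^\top\Phi_J\preceq\Lambda I\quad\text{for every }a_*\text{-admissible }J.\tag{5}$$

Write $S=\mathcal S(\Gamma)$, $\kappa=\sqrt{K\log p}+\log p$ and $K'=K+\log p$.

We use three standard Gaussian facts (Ledoux, 2001; Vershynin, 2018; Laurent and Massart, 2000).

- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by $x$ with probability at most $e^{-x^2/2}$.
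- An $a\times b$ standard Gaussian matrix $E_0$ has $\mathbb E\|E_0\|\le\sqrt a+\sqrt b$. With probability at least $1-2e^{-x}$, it satisfies $\|E_0^\top E_0-aI\|\le C\{\sqrt{a(b+x)}+b+x\}$.
- With probability at least $1-2e^{-x}$, $|\chi_K^2-K|\le2\sqrt{Kx}+2x$.

**Proposition A.1 (Screening).** *The selected set $J$ is $(a_1+2)$-admissible. With high probability,*

$$\|\Gamma_{J^c}\|_{(k)}^2\lesssim\|G\|_{(k)}^2+\gamma\|G\|_{(d)}^2+\gamma d\kappa\quad\text{for every }k,\tag{6}$$

$$\|\Gamma_{J^c}\|_{(r)}^2\lesssim\xi^2:=\|G\|_{(r)}^2+d(r+\log p)+r\big(K'+\sqrt{nK'}\big).\tag{7}$$

The row pass returns an $a_1$-admissible set. The constraint on $w$ makes the set from the spectral pass 2-admissible. Enlarging $J$ cannot increase either left-hand side, so it suffices to prove (6) for the row pass and (7) for the spectral pass.

### A.2 The row pass

*Proof of (6).* We may assume $\Gamma\ne0$, so that $\gamma d\ge1$. Condition on $Z'$, which fixes $t_*$.

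If $F\supset J_{t-1}$ is $a_*$-admissible, then on the rows in $F$,

$$\widetilde H_t=(I-\Lambda^{-1}\Phi_F^\top\Phi_F)H_{t-1}+\Lambda^{-1}\Phi_F^\top.$$

By (5), this has operator norm at most $\theta\|H_{t-1}\|+1$. Take $F=J_{t-1}\cup J_t$ and $F=J_{t-1}\cup\{j\}$. By induction, $\|H_t\|$ and all row norms of $\widetilde H_t$ are at most $\Lambda^2$.

Let $V=\widetilde H_t\mu$. Given the earlier copies, $(\widetilde H_tZ_t)_j\sim\mathcal N(V_j,\tau_t^2v_jI_K)$. Apply the normal and chi-square tail bounds with $x=4\log p+t_*-t$, and sum the failure probabilities over $j$ and $t$. With high probability, for all $j$ and $t$,

$$\big|g_j-\|V_j\|_2^2\big|\le\tfrac12\|V_j\|_2^2+\nu_t^2,\qquad\nu_t^2=C\tau_t^2\kappa(1+t_*-t).$$

Hence $\|V_j\|_2^2\le3\|V_i\|_2^2+4\nu_t^2$ whenever $j\notin J_t$ and $i\in J_t$ lie in the same block. A block with a discarded index has at least $(a_1-1)d_b$ indices in $J_t\setminus S$, and at most $\gamma d_b$ in $S$. Averaging over $i$ and summing over $j$ gives

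$$\|V_{S\setminus J_t}\|_F\le\eta\sqrt\gamma\,\|V_{J_t\setminus S}\|_F+2\sqrt{\gamma d}\,\nu_t.\tag{8}$$

Put $D_t=H_t\mu-\Gamma$ and $F=S\cup J_{t-1}\cup J_t$. Define

$$A=(V-\Gamma)_F=(I-\Lambda^{-1}\Phi_F^\top\Phi_F)D_{t-1}+\Lambda^{-1}\Phi_F^\top G.$$

The matrix $\Phi_F^\top G$ has rank at most $(2a_1+1)d$. Therefore

$$\|A\|_{(k)}\le\theta\|D_{t-1}\|_{(k)}+\|G\|_{(k)},\qquad\|A\|_F\le\theta\|D_{t-1}\|_F+C\|G\|_{(d)}.$$

Moreover $D_t=A_{J_t\cup S}-V_{S\setminus J_t}$ and $V_{J_t\setminus S}=A_{J_t\setminus S}$. By (8), for every $k$, including $k=K$,

$$\|D_t\|_{(k)}\le\|A\|_{(k)}+\eta\sqrt\gamma\,\|A\|_F+2\sqrt{\gamma d}\,\nu_t.$$

Since $(1+2\eta)\theta\le\bar\theta$, the quantity $u_t=\|D_t\|_{(k)}+\sqrt\gamma\|D_t\|_F$ satisfies

$$u_t\le\bar\theta u_{t-1}+C\big(\|G\|_{(k)}+\sqrt\gamma\|G\|_{(d)}\big)+4\sqrt{\gamma d}\,\nu_t.\tag{9}$$

The noisier early copies are damped by the contraction:

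$$\sum_t\bar\theta^{\,t_*-t}\nu_t\lesssim\sqrt\kappa\sum_{i\ge0}\bar\theta^{\,i/2}\sqrt{1+i}\lesssim\sqrt\kappa.$$

It remains to bound the initial term. Projecting $Z'$ on $\mu$ shows that, with high probability,

$$\|\mu\|_F\le\|Z'\|_F+2\sqrt{\log p}.\tag{10}$$

Also $u_0\le2\|\Gamma\|_{(d)}\le2\sqrt\Lambda(\|\mu\|_F+\|G\|_{(d)})$. The choice of $t_*$ and the inequality $\gamma d\ge1$ then give $\bar\theta^{\,t_*}u_0\lesssim\sqrt{\gamma d\kappa}+\sqrt\gamma\|G\|_{(d)}$. Iterate (9) and use $\|\Gamma_{J_{t_*}^c}\|_{(k)}\le u_{t_*}$. ∎

### A.3 The spectral pass

Define the norm $\|A\|_\diamond^2=\sum_b\|A_{I_b}\|_{2,1}^2/d_b$. By Cauchy–Schwarz, $\|A\|_{2,1}\le\sqrt d\|A\|_\diamond$. The next lemma is a block form of the polytope decomposition of Cai and Zhang (2014).

**Lemma A.2 (Tails).** *Let $a$ be a positive integer, and delete the $ad_b$ largest rows of $A$ in each block. The remainder is a convex combination of $a$-admissible matrices of Frobenius norm at most $\|A\|_\diamond/\sqrt a$. Consequently, under (5),*

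$$\|A\|_F\le\sqrt\Lambda\,\|\Phi A\|_F+(1+\Lambda)\|A\|_\diamond/\sqrt{a_*}.\tag{11}$$

*Proof.* Put $\alpha_b=\|A_{I_b}\|_{2,1}/(ad_b)$. The remaining row norms in a nonzero block $b$, divided by $\alpha_b$, lie in $\{x\in[0,1]^{I_b}:\sum_jx_j\le ad_b\}$. The product of these polytopes has binary vertices. Keeping the row directions, each vertex gives an $a$-admissible matrix with squared norm at most $\sum_bad_b\alpha_b^2=\|A\|_\diamond^2/a$. For (11), take $a=a_*$. Apply the lower bound in (5) to the deleted part and the upper bound to the remainder. ∎

**Lemma A.3 (Noise).** *Let $E'=Z'-\Phi\Gamma=E+G$. With high probability, for all frames $U$ and all $A$ with $r$ columns,*

$$\big|\|E'U\|_F^2-rn\big|\lesssim\xi^2,\qquad|\langle E'U,\Phi A\rangle|\lesssim\xi\big(\|\Phi A\|_F+\|A\|_\diamond\big).$$

*Proof.* Let $\Pi$ project on the column space of $G$, which has dimension at most $K$. With high probability, $\|E^\top E-nI\|\lesssim K'+\sqrt{nK'}$ and $\|\Pi E\|\lesssim\sqrt{K'}$. Then $|\langle EU,GU\rangle|\lesssim\sqrt{rK'}\|G\|_{(r)}$, and the first claim follows.

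For the second, consider the convex set

$$\mathcal P=\Big\{e:\ \max_j\|(\Phi^\top e)_j\|_2\le C\sqrt{r+\log p}\Big\}.$$

Fix a $K\times r$ matrix $U$ with $\|U\|\le1$. A union bound over $j$ gives $\mathbb P(EU\in\mathcal P)\ge1/2$ when $C$ is large. The Frobenius distance from $EU$ to $\mathcal P$ is thus a 1-Lipschitz function of $E$ with median zero.

Take a $1/2$-net of the operator-norm unit ball with at most $5^{rK}$ points. With high probability, this distance is at most $C\sqrt{rK'}$ at every net point. Every $U$ in the ball can be written as $\sum_{i\ge0}2^{-i}U_i$ with net points $U_i$. By convexity, $EU$ is within $2C\sqrt{rK'}$ of $2\mathcal P$. Hence

$$|\langle EU,\Phi A\rangle|\lesssim\sqrt{r+\log p}\,\|A\|_{2,1}+\sqrt{rK'}\,\|\Phi A\|_F.$$

Finally, $|\langle GU,\Phi A\rangle|\le\|G\|_{(r)}\|\Phi A\|_F$. ∎

*Proof of (7).* We need two properties of $\mathcal B$.

(i) If $A\in\mathcal B(\rho)$, then $\|AU\|_\diamond\le\rho$ for every frame. Indeed, the Schur complement gives $\Xi\succeq\sum_jA_jA_j^\top/\pi_j$, with $0/0=0$. Cauchy–Schwarz in each block gives $\|AU\|_\diamond^2\le\sum_j\|U^\top A_j\|_2^2/\pi_j\le\operatorname{tr}(U^\top\Xi U)\le\rho^2$.

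(ii) If $A$ is $a$-admissible, then $A\in\mathcal B(\sqrt a\|A\|_{(r)})$. Take $\pi_j=1/a$ on its support and zero elsewhere, and $\Xi=aA^\top A$.

Work on the events of Lemma A.3 and (10). Suppose $D$ satisfies $\|DU\|_\diamond\le\rho$ for all frames. Expanding $\|(E'-\Phi D)U\|_F^2$ and maximizing over $U$ gives

$$\tfrac12\|\Phi D\|_{(r)}^2-C(\xi^2+\xi\rho)\le\|Z'-\Phi(\Gamma+D)\|_{(r)}^2-rn\le\tfrac32\|\Phi D\|_{(r)}^2+C(\xi^2+\xi\rho).\tag{12}$$

Suppose $\Gamma\in\Gamma_t+\mathcal B(\rho_t)$. By (i), $D=\widetilde\Gamma-\Gamma$ satisfies (12) with $\rho=2\rho_t$. Since $\Gamma$ is feasible in step 1, comparison with $D=0$ gives $\|\Phi D\|_{(r)}^2\lesssim\xi^2+\xi\rho_t$. Apply (11) to each $DU$ and use the choice of $a_*$. This yields

$$e:=\|D\|_{(r)}\le C\big(\xi+\sqrt{\xi\rho_t}\big)+\rho_t/20.$$

Thus $e\le\rho_t/10$ whenever $\rho_t\ge C_2\xi$, for a large constant $C_2\ge1$.

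In step 2, the indicator of $S^c$ is feasible and has value at most $e^2$. The rows discarded in step 3 have weights at least $1/2$, so together they have $\|\cdot\|_{(r)}$-norm at most $\sqrt2e$. Hence $\|\Gamma_{t+1}-\Gamma\|_{(r)}\le(1+\sqrt2)e$. This difference is 3-admissible, and $\sqrt3(1+\sqrt2)<5$. If $\rho_t\ge C_2\xi$, then (ii) gives

$$\Gamma\in\Gamma_{t+1}+\mathcal B(\rho_{t+1}),\qquad\|\Gamma_{t+1}-\Gamma\|_{(r)}\le\rho_{t+1}.$$

By (10), $\|\Gamma\|_{(r)}\le\rho_0/2+C\xi$. If $\rho_0<C_2\xi$, then $\Gamma_0$ already has error $O(\xi)$. Otherwise, after enlarging $C_2$, we have $\Gamma\in\mathcal B(\rho_0)$, and the induction runs until $\rho_t<C_2\xi$. Since $\xi\ge1$, the algorithm performs all of these rounds. In either case some iterate has error $O(\xi)$.

Every $D=\Gamma_t-\Gamma$ is 3-admissible. It therefore satisfies (12) with $\rho=\sqrt3\|D\|_{(r)}$, and $\|\Phi D\|_{(r)}\asymp\|D\|_{(r)}$. The iterate with the smallest residual thus also has error $O(\xi)$. Restricting that error to the complement of its support proves (7). ∎

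### A.4 Refitting

**Lemma A.4.** *The least squares fit satisfies $\widehat\Gamma-\Gamma=\mathsf B+\Phi_J^+E$, where $E$ is the error in the third copy and $\mathsf B$ does not depend on that copy. For every $k$,*

$$\|\mathsf B\|_{(k)}\lesssim\|\Gamma_{J^c}\|_{(k)}+\|G\|_{(k)}.$$

*With high probability,*

$$\max_{F\ a_*\text{-admissible}}\|\Phi_F^\top E\|_{(r)}^2\lesssim\mathcal C(d),\tag{13}$$

$$\|\mathsf B\|_{(r)}^2+\|\Phi_J^+E\|_{(r)}^2\lesssim\|G\|_F^2+\mathcal C_n(d).\tag{14}$$

*Proof.* We have $\mathsf B=-\Gamma_{J^c}+\Phi_J^+(\Phi\Gamma_{J^c}+G)$, so the first bound follows from (5).

The matrix $\Phi_F^\top E$ is distributed as $HE_0$, where $\|H\|\le\sqrt\Lambda$ and $E_0$ is an $|F|\times K$ standard Gaussian matrix. The function $\|E_0\|_{(r)}$ is 1-Lipschitz and has mean at most $\sqrt{r\wedge|F|}(\sqrt{|F|}+\sqrt K)$. A union bound over the at most $e^{Cd\log p}$ sets proves (13). By (5), the same bound holds for $\Phi_J^+E$.

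If $d\le r$ or $K\le\log p$, then $d\kappa\lesssim\mathcal C(d)$, and (6) gives (14). Otherwise, apart from the terms in $G$, the right sides of (6) and (7) are $O(\mathcal C(d)+d\sqrt{K\log p})$ and $O(\mathcal C(d)+r\sqrt{nK})$. Take the smaller. ∎

## Appendix B. Proofs of Theorems 1–3

Rescale so that $\sigma=1$.

### B.1 Selection and proof of Theorem 1

Let $\mu$ be the mean of the validation copy, and put $e_i=\|\widehat\mu_i-\mu\|_{(r)}$. There are $O(p^6)$ pairs of candidates, all independent of the validation errors. With high probability, every $Q$ therefore has an inner product with those errors of absolute value at most $\zeta$. On this event,

$$T_i\le e_i+\zeta,\qquad\|\widehat\mu_i-\widehat\mu_{i'}\|_{(r)}\le T_i+T_{i'}.$$

The candidate $\hat\imath$ of smallest score thus satisfies

$$e_{\hat\imath}\le3\min_ie_i+2\zeta.\tag{15}$$

Now let $i_0$ be the pooled candidate that is given preference. If it is kept, then $e_{i_0}\le2\min_ie_i+3\zeta$. If it is not kept, then $e_{i_0}>\zeta$, and (15) gives $e_{\hat\imath}\le5e_{i_0}$. In both cases the final error is at most

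$$5\min\big\{e_{i_0},\ \min_ie_i+\zeta\big\}.\tag{16}$$

*Proof of Theorem 1.* Fix $(s,r,B)$ attaining the minimum. Apply (14) with $\Phi=X/\sqrt n$, $\Gamma=\sqrt nB$, $G=\mu-XB$ and $d=s$. Truncation does not enlarge the row support. By (1) and Assumption 1, the truncated candidate for $(s,r)$ satisfies the stated bound. Inequality (15), in the Frobenius norm, passes this bound to $\widehat B^{\rm rr}$. ∎

### B.2 Proof of Theorem 2

For the pooled candidate, the approximation error has blocks $X^\ell\Delta^\ell$, each of squared Frobenius norm at most $C_Xn_Sh^2$. For the target-only candidate it is zero. Since $N/2\le Ln_S\le N$, inequality (14) bounds their losses by constant multiples of

$$\mathcal C_N(s)/N+h^2\qquad\text{and}\qquad\mathcal C_{n_T}(s)/n_T.\tag{17}$$

We next show that the candidate corrected at level $q$ has loss $O(R_q)$, where

$$R_q=\mathcal C_N(s)/N+h^2/q+\mathcal C_{n_T}(q)/n_T.$$

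**The source fit.** Put $n=Ln_S$. For vectors $w,u^1,\dots,u^L$, let $v=L^{-1}\sum_\ell\|u^\ell-\bar u\|_2^2$. Then

$$L^{-1}\sum_\ell\|w+u^\ell\|_2^2+\|\bar u\|_2^2=\|w+\bar u\|_2^2+\|\bar u\|_2^2+v.$$

This is within a factor of three of $\|w\|_2^2+\|\bar u\|_2^2+v=\|w\|_2^2+L^{-1}\sum_\ell\|u^\ell\|_2^2$. On an $a_*$-admissible support, each $w+u^\ell$ has at most $3a_*s\le M$ nonzero entries. Hence the design (3) satisfies (5).

Take $W=B^0+\bar\Delta^{[q]}$ and $D^\ell=(\Delta^\ell-\bar\Delta)^{[q]}$. The resulting $\Gamma$ is 1-admissible. Lemma A.2, with one block of budget $q$, shows that every $A$ satisfies

$$\|A-A^{[q]}\|_F\le\|A\|_{2,1}/\sqrt q,\qquad\|X^\ell(A-A^{[q]})\|_F\le\sqrt{C_Xn_S/q}\,\|A\|_{2,1}.$$

The matrices $\Delta^\ell-\bar\Delta$ average to zero, so $-\bar D$ is the average of their discarded parts. It follows that $\|G\|_F^2\lesssim nh^2/q$.

By Lemma A.4, $\widehat W=W+G_1+E_1$. Here $G_1$ is determined by the screening copies. Given those copies, $E_1$ has independent centered Gaussian columns with a common known covariance of norm $O(1/N)$. Both matrices are supported on a set of at most $M$ rows, determined by the screening copies.

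Concavity and $n_T\le n_S$ give

$$\mathcal C_n(2s+Lq)/n\lesssim\mathcal C_N(s)/N+\mathcal C_{n_T}(q)/n_T.$$

Therefore (14), and (6) with $k=K$, show that with high probability

$$\|G_1\|_{(r)}^2+\|E_1\|_{(r)}^2\lesssim R_q,\qquad\|G_1\|_F^2\lesssim\frac{h^2}q+\kappa\Big(\frac sN+\frac q{n_T}\Big).\tag{18}$$

**The target correction.** Condition on the source screening copies. We have

$$Y^0-X^0\widehat W=-X^0\bar\Delta^{[q]}-X^0G_1+(E^0-X^0E_1).$$

The last term has independent Gaussian columns with a common known covariance of bounded norm. After the added noise and a constant rescaling, this is a block problem with

$$\Phi=X^0/\sqrt{n_T},\qquad\Gamma=-\sqrt{n_T}\,\bar\Delta^{[q]},\qquad G=-X^0G_1,\qquad\gamma=q/d,$$

where $d\le2s$ is given by (4). The error of the candidate is $G_1+E_1+(\widehat\Gamma-\Gamma)/\sqrt{n_T}$. By (18), $\|G\|_{(r)}^2\lesssim n_TR_q$. In view of Lemma A.4, it remains to show that

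$$\|\Gamma_{J^c}\|_{(r)}^2+\mathcal C(d)\lesssim n_TR_q.\tag{19}$$

If $q<r$, then $d=q$, $\|G\|_{(d)}\le\|G\|_{(r)}$ and $q\kappa\lesssim\mathcal C(q)$. So (6) gives (19).

If $q\ge r$, then

$$\mathcal C(d)=\mathcal C(q)+(d-q)(r+\log p)\le2\mathcal C(q)+n_T\mathcal C(s)/N\lesssim n_TR_q.$$

The enlarged budget discounts the total error of the source fit. By (18),

$$\gamma\|G\|_F^2\lesssim\frac{n_Th^2}q+\frac qd\,\kappa\Big(\frac{sn_T}N+q\Big)\le\frac{n_Th^2}q+q\kappa.$$

Thus (6) gives $\|\Gamma_{J^c}\|_{(r)}^2\lesssim n_TR_q+q\sqrt{K\log p}$, which suffices if $K\le\log p$. If $K>\log p$, then (7) also gives $\|\Gamma_{J^c}\|_{(r)}^2\lesssim n_TR_q+r\sqrt{n_TK}$. The smaller of the two extra terms is $\mathcal G_{n_T}(q)\le n_TR_q$. This proves (19).

**Choice of the level.** Put $f(q)=\mathcal C_{n_T}(q)/n_T$ and $m_*=\max_{q\le s}\{h^2/q\wedge f(q)\}$. By the choice of $c_0$, every candidate differs from $B^0$ on at most $M$ rows. Its normalized prediction error is therefore comparable to its coefficient error. By (15) and (17), the selected pooled candidate has loss $O(\mathcal C_N(s)/N+h^2)$.

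If $h^2\le f(1)$, then $m_*=h^2$, and the first branch of (16) completes the proof.

Otherwise $m_*\ge f(1)\gtrsim\zeta^2/n_T$. By the second branch of (16), it suffices to exhibit one candidate with loss $O(R_{\rm poly})$. If $h^2/s\ge f(s)$, then $m_*=f(s)$, and the target-only candidate works. In the remaining case, let $q\in\{2,\dots,s\}$ be the smallest level with $h^2/q\le f(q)$. Then

$$h^2/q+f(q)\le2f(q)\le4f(q-1)\le4m_*,$$

so $R_q\lesssim R_{\rm poly}$.

For $\widehat B^{\rm rr}$, apply (1) to the candidates built for rank $r\wedge p$, and repeat the selection argument in the Frobenius norm. ∎

### B.3 Proof of Theorem 3

(a) Replace the two passes by exhaustive search. Let $\check\Gamma$ minimize

$$\max_{F\ 2\text{-admissible}}\|\Phi_F^\top(Z'-\Phi A)\|_{(r)}$$

over 1-admissible $A$, and let $J=\mathcal S(\check\Gamma)$. Taking $F=J\cup S$ and comparing with $A=\Gamma$ gives

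$$\Lambda^{-1}\|\check\Gamma-\Gamma\|_{(r)}\le2\max_F\|\Phi_F^\top(G+E)\|_{(r)}.$$

By (13), $\|\Gamma_{J^c}\|_{(r)}^2\lesssim\|G\|_{(r)}^2+\mathcal C(d)$. Use this bound in place of (6) and (7) in Section B.2. The argument holds with $\mathcal C$ in place of $\mathcal C_n$, and the second bound in (18) is no longer needed.

(b) We use Theorem 3 of Lim and Kolar (2026), which states the following. With standard Gaussian designs, $K_0$ responses and sparsity $s_0\le p/8$, put $D=K_0+\log(ep/s_0)$. For every estimator there is a member of $\Theta(s_0,h)$ under which, with probability at least $c_1$, the squared Frobenius error is at least a universal multiple of

$$\frac{s_0D}N+\Big\{h^2\wedge h\sqrt{\frac D{n_T}}\wedge\frac{s_0D}{n_T}\Big\}.$$

Their proof averages over finitely many parameters, so it covers randomized estimators. The expression in braces is at least $\max_{q\le s_0}\{h^2/q\wedge qD/n_T\}$.

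Apply this result first with $(s_0,K_0)=(s,r)$, giving the other responses zero coefficients. Then apply it with $(s_0,K_0)=(s\wedge r,K)$. The targets have rank at most $r$ in both cases, so (1) converts both bounds to our loss.

The first application gives the expression $R_{\rm stat}$ with $k(r+\delta\log p)$ in place of $\mathcal C(k)$. The second gives it with $(k\wedge r)K$. Since $a\wedge(b+b')\le a\wedge b+a\wedge b'$, the larger of the two is at least $c_\delta R_{\rm stat}$. ∎

## Appendix C. Proof of the computational lower bound

Take $\sigma=1$, and suppose that an estimator contradicting Theorem 4 exists. We use it to build a test that violates Hypothesis BPC.

**Parameters.** We have

$$R_{\rm poly}\le R_{\rm stat}+\frac{\mathcal G_N(s)}N+\max_{q\le s}\Big\{\frac{h^2}q\wedge\frac{\mathcal G_{n_T}(q)}{n_T}\Big\}.$$

For large $N$, one of the last two terms is at least $R_{\rm poly}/3$. If it is the first, set $(n,q,h')=(N,s,\infty)$, and call this the pooled case. Otherwise set $n=n_T$ and $h'=h$, and let $q$ attain the maximum. In both cases,

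$$\frac{h'^2}q\wedge\frac{\mathcal G_n(q)}n\ \ge\ \frac{R_{\rm poly}}3\ \ge\ \frac{N^\epsilon}3\Big\{\frac{h'^2}q\wedge\frac{\mathcal C(q)}n\Big\}.\tag{20}$$

This forces $\mathcal G_n(q)\ge N^\epsilon\mathcal C(q)/3$. Since $\mathcal G_n(q)\le\mathcal C(q)$ for $q\le r$, we must have $q>r$. Comparing $\mathcal G_n(q)$ with the terms $qr$ and $rK$ of $\mathcal C(q)$ gives

$$\sqrt K\ge N^{\epsilon-o(1)}r,\qquad(q/r)\wedge\sqrt n\ge N^{\epsilon-o(1)}\sqrt K.$$

Set

$$k_1=\big\lfloor N^{-\epsilon/4}\{(q/r)\wedge\sqrt n\}\big\rfloor,\qquad k_2=\big\lfloor N^{-\epsilon/4}\sqrt K\big\rfloor.$$

Then $k_1,k_2\ge N^{\epsilon/2}$, $K\le n$ and $rk_1\le q\le n$. In particular, $(n,K,k_1,k_2)$ falls under Hypothesis BPC.

**From the graph to a Gaussian matrix.** Let $\beta=1/\log N$, and let $\varphi$ be the standard normal density. Following Ma and Wu (2015), replace each one in the input by a draw from $\mathcal N(\beta,1)$. Replace each zero by a draw from the density proportional to $\{2\varphi(x)-\varphi(x-\beta)\}_+$.

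The negative part of this function is supported on $x>\beta^{-1}\log2$, and its mass is smaller than every power of $1/N$. A fair bit is therefore mapped to $\mathcal N(0,1)$, up to a total variation error of that order.

Let $S_1\times T_1$ be the planted submatrix. Draw $r-1$ further independent uniform rectangles $S_i\times T_i$ of the same size, and add $\beta$ on each. Under the alternative, the result is within $o(1)$ in total variation of

$$\Omega=\beta A+E_0,\qquad A=\sum_{i=1}^r\mathbf 1_{S_i}\mathbf 1_{T_i}^\top,$$

where $E_0$ is standard Gaussian.

**From the Gaussian matrix to regression data.** Draw a standard Gaussian $n\times p$ design $X$, and let $X_1$ consist of its first $n$ columns. Except with probability $e^{-n/2}$, we have $\|X_1\|\le3\sqrt n$. With an independent standard Gaussian matrix $E_2$, set

$$\tau=\frac1{3\sqrt n}\wedge\frac{h'}{\beta rk_1\sqrt{k_2}},\qquad Y=\tau X_1\Omega+(I-\tau^2X_1X_1^\top)^{1/2}E_2.$$

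Given $X$ and $A$, the matrix $Y-XB$ is standard Gaussian, where $B$ is $\tau\beta A$ padded with zero rows. This $B$ has rank at most $r$ and at most $s$ nonzero rows. It also satisfies $\|B\|_{2,1}\le\tau\beta rk_1\sqrt{k_2}\le h'$.

In the pooled case, distribute the $N$ observations among the domains. Otherwise give them to the target, and generate the sources with zero coefficients. Up to $o(1)$ in total variation, the data follow a mixture of members of $\Theta(s,h)$ with $B^0=B$.

The choice of parameters and (20) give

$$(\tau\beta)^2rk_1k_2=\frac{\beta^2rk_1k_2}{9n}\wedge\frac{h'^2}{rk_1}\ge N^{-\epsilon/2-o(1)}R_{\rm poly}.$$

Run the estimator, and let $\widehat A$ be the first $n$ rows of $\mathcal T_r\widetilde B/(\tau\beta)$. By (1), with probability at least $1/2-o(1)$,

$$\|\widehat A-A\|_F^2\le N^{-\epsilon/3}rk_1k_2.\tag{21}$$

**The test.** For each row of $\widehat A-\sum_{i\ge2}\mathbf 1_{S_i}\mathbf 1_{T_i}^\top$, take the positions of its $k_2$ largest entries. Find the $k_1$ rows of the input that have the most ones in those columns. Reject if any of the resulting submatrices has density at least $3/4$.

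Under the null, Hoeffding's inequality bounds the probability that any such submatrix exists by $n^{k_1}K^{k_2}e^{-k_1k_2/8}=o(1)$.

Under the alternative, the number of sets $S_i$ containing a given row is binomial with mean at most one. With probability $1-o(1)$, it is at most $\log N$ for every row. On this event and (21), at least half of the indices $i$ satisfy

$$\|(\widehat A-A)_{S_i}\|_F^2\le2N^{-\epsilon/3}(\log N)\,k_1k_2.\tag{22}$$

In the Gaussian experiment the rectangles are exchangeable, and $\widehat A$ depends on them only through $A$. Hence (22) holds for $i=1$ with probability at least $1/4-o(1)$.

In that case, some row $j\in S_1$ has $\|(\widehat A-A)_j\|_2^2=o(k_2)$. After the known rectangles are subtracted, this row is within $1/3$ of $\mathbf 1_{T_1}$ in all but $o(k_2)$ coordinates. Its $k_2$ largest entries therefore include $(1-o(1))k_2$ members of $T_1$. On these columns the rows in $S_1$ have density $1-o(1)$, so the test rejects.

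The test runs in polynomial time, and its error probabilities sum to at most $3/4+o(1)$. This contradicts Hypothesis BPC. ∎
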